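# Estimating Distributional Differential Privacy Is PSPACE-Complete with Correlated Rows or Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributional differential privacy (DDP), or noiseless privacy, asks that a mechanism's output can be simulated without any one row of a random database. Lu, Magdon-Ismail, Wei and Zikas estimate DDP by training classifiers, assuming independent rows and no side information. We show that dropping either assumption makes estimation PSPACE-complete when the mechanism and the data distribution are given as Boolean circuits.**

Even for a deterministic mechanism with one output bit, it is PSPACE-complete to distinguish $(0,2^{-\lambda})$-DDP from failure of $(\varepsilon,\delta)$-DDP for every $\varepsilon$ and every $\delta<1/2$. With longer outputs, it is PSPACE-complete to distinguish perfect privacy from almost total failure on typical data. The same holds for the Le Cam deficiency of samplable experiments. Unless PSPACE equals the polynomial hierarchy, DDP is therefore harder to estimate than worst-case differential privacy, and near-optimal classifiers nested to any constant depth do not suffice to estimate it efficiently.

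We also give a black-box estimator that allows arbitrary correlations, given conditional samples and a near-optimal learner. It is efficient when the *secret* (a row together with the side information) takes constantly many values, or when secret and output both take polynomially many. With polynomially many secrets and long outputs, inverse-polynomial accuracy is again PSPACE-hard. Our upper bounds are polynomial for inverse-polynomial accuracy and at most logarithmic $\varepsilon$.

## I. Introduction

Many algorithms that run on personal data add no noise. Differential privacy (DP) [1] has nothing good to say about them, although an observer who is uncertain about the data may learn little from their output. Distributional differential privacy [2], like the earlier notion of noiseless privacy [3], takes this uncertainty into account.

Informally, let $D$ be a random database and let $Z$ be the adversary's side information. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DDP if a *simulator* that sees all rows but the $i$-th can produce an output $(\varepsilon,\delta)$-close to $\mathcal M(D)$, conditioned on any value of the secret $(D_i,Z)$. We call the least such $\delta$, as a function of $\varepsilon$, the *DDP-spectrum*.

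Lu, Magdon-Ismail, Wei and Zikas [4] proposed that practitioners measure privacy when they cannot prove it. They expressed the optimal $\delta$ for a pair of databases through the risk of a Bayes classifier. They showed that the maximum over all databases cannot be estimated efficiently from black-box access, and observed that a data distribution removes the need for that maximum. This gave the first black-box DDP estimator.

That estimator assumes that rows are independent and that there is no side information. Under these assumptions the simulator can be eliminated from the definition, at a small cost in the parameters [5]. But relatives have correlated records, and adversaries read earlier releases. These are the situations for which the simulator and $Z$ were put into the definition.

We ask whether the link between privacy and classification extends to them. The three criteria of [4] make the question precise.

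**Accuracy** means a two-sided additive bound on the spectrum.

**Generality** means that the mechanism, and now also the joint distribution of $(D,Z)$, may be arbitrary.

**Efficiency** means polynomial time. In our negative results the estimator may also read all the code and obtain near-optimal classifiers for free.

### A. Our Contributions

*a) Each assumption is needed.* Theorem 1 shows that estimating DDP is PSPACE-complete with three correlated rows and no side information. It is also PSPACE-complete with two i.i.d. rows and side information. In both settings the hardness holds for one output bit with a gap from $2^{-\lambda}$ to $1/2$. The value $1/2$ is optimal, because a fair coin simulates any bit to within $1/2$.

For longer outputs, hardness holds with perfect privacy on one side and failure on almost all data on the other. So it does not come from a rare bad database, which is the source of the impossibility in [4].

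Near-optimal classifiers, and the worst-case DP-spectrum of a circuit, can be approximated within the polynomial hierarchy PH. General DDP is therefore beyond both unless $\mathsf{PH}=\mathsf{PSPACE}$ (Corollary 1).

*b) Comparing experiments.* A perfect simulator exists exactly when one statistical experiment is a garbling of another, in the sense of Blackwell [6]. The least simulation error is Le Cam's deficiency [7]. We prove that, for samplable experiments, distinguishing deficiency $0$ from deficiency $1-2^{-\lambda}$ is PSPACE-complete (Corollary 2).

*c) When classification suffices.* Let $K$ be the number of secrets per row and $J$ the number of outputs. Theorems 2 and 3 reduce DDP estimation to classification for arbitrarily correlated data, when $K$ and $J$ are polynomial or $K$ is constant. Binary rows without side information, under a single distribution, have $K=2$. Theorem 4 covers the remaining cases in polynomial space. Table I shows the resulting picture.

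| Secrets $K$ | Polynomially many outputs | Exponentially many outputs |
|---|---|---|
| Constant | Classification suffices | Classification suffices |
| Polynomial | Classification suffices | PSPACE-complete |
| Exponential | PSPACE-complete, even for $J=2$ | PSPACE-complete |

TABLE I: Estimating the DDP-spectrum to inverse-polynomial accuracy, with $\varepsilon$ part of the input and at most logarithmic. "Classification suffices" assumes conditional samples and a near-optimal learner.

## II. Related Work

**Privacy estimators.** Gilbert and McMillan [8] and Liu and Oh [9] study the sample complexity of testing and estimating DP. Askin et al. [10] extend black-box estimation to $f$-DP. The only DDP estimator we know of is that of [4].

**Complexity of verifying privacy.** For circuits, Gaboardi, Nissim and Purser [11] show that deciding pure DP exactly is $\mathsf{coNP}^{\#\mathsf P}$-complete, and that approximating the parameters is NP-hard and coNP-hard. Bun, Gaboardi and Glinskih [12] obtain PSPACE-hardness for DP of Boolean programs with loops, which can run for exponential time. Our mechanisms and samplers are polynomial-size circuits. The hardness comes from the quantifier over simulators.

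**Distances between samplable distributions.** Statistical distance, with suitable thresholds, is complete for statistical zero knowledge [13], [14], and Hu and Liu [15] recently widened the range of thresholds. It has constant-round interactive proofs at every inverse-polynomial accuracy [14]. To our knowledge, the complexity of deficiency had not been determined.

**Techniques.** Lemma 1 recasts the proof of $\mathsf{IP}=\mathsf{PSPACE}$ [16], [17], in Shen's form [18] (see also [19]), as a Markov decision process. Interactive proofs have given PSPACE-hardness for other succinct convex problems, including refereed games [20] and no-signaling games [21]. Our one-bit instance is a classical relative of the quantum Close Images problem [22]. The additional work here is to express everything as one samplable distribution with hardness on average, and then to make the rows independent or the secrets few.

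Our upper bounds adapt known methods. These are multiplicative weights [23], its combination with cost-sensitive classification [24], and its implementation in polynomial space [25], [26].

## III. Preliminaries

All sets are finite, and a *sign* is an element of $\{-1,1\}$. A distribution is *sampled by a circuit* if it is the circuit's output law on fair coins. For distributions $P,Q$ on the same set, define
$$d_\varepsilon(P,Q)=\max_{\mathcal S}\ \max\{P(\mathcal S)-e^\varepsilon Q(\mathcal S),\ Q(\mathcal S)-e^\varepsilon P(\mathcal S)\}.$$
Thus $d_0$ is statistical distance. The function $d_\varepsilon$ is jointly convex, and it does not increase under post-processing or as $\varepsilon$ grows. Moving one argument by $\eta$ in statistical distance changes it by at most $e^\varepsilon\eta$. Also $d_\varepsilon\ge d_0-(e^\varepsilon-1)$.

### A. Distributional Differential Privacy

A database is $D=(D_1,\dots,D_m)\in\mathcal U^m$, and $D_{-i}$ is $D$ with a blank in position $i$. A mechanism $\mathcal M$ maps databases to an output set $\mathcal O$. Let $\Delta$ be a finite list of joint distributions of $(D,Z)$.

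A *secret* $\theta$ for row $i$ is a member of $\Delta$ together with a value of $(D_i,Z)$ in its support. Let $\Theta_i$ be the set of these secrets, and put $K=\max_i|\Theta_i|$ and $J=|\mathcal O|$. Write $A_\theta$ and $B_\theta$ for the laws of $D_{-i}$ and $\mathcal M(D)$ conditioned on $\theta$.

A *simulator* $h$ is any randomized map into $\mathcal O$, with no bound on its complexity. We write $hA_\theta$ for the law of $h(Y)$ when $Y\sim A_\theta$.

**Definition 1 (DDP-spectrum, after [2], [4]).** *Let*
$$\delta_i(\varepsilon)=\min_h\max_{\theta\in\Theta_i}d_\varepsilon(B_\theta,hA_\theta),\qquad \delta(\varepsilon)=\max_i\delta_i(\varepsilon).$$
*The mechanism is $(\varepsilon,\delta)$-DDP for $\Delta$ if $\delta\ge\delta(\varepsilon)$.*

### B. Comparison of Experiments

**Definition 2 (Deficiency).** *A* triple *is a jointly distributed $E=(\theta,Y,O)$. Let $A_\theta$ and $B_\theta$ be the laws of $Y$ and $O$ given $\theta$. Define*
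$$\mathrm{def}_\varepsilon(E)=\min_h\max_{\theta}d_\varepsilon(B_\theta,hA_\theta),\qquad
\overline{\mathrm{def}}_\varepsilon(E)=\min_h d_\varepsilon\big((\theta,O),(\theta,h(Y))\big),$$
*where the maximum is over the support of $\theta$.*

Le Cam's deficiency is $\mathrm{def}_0$. Averaging over $\theta$ gives $\overline{\mathrm{def}}_\varepsilon\le\mathrm{def}_\varepsilon$. Moreover, $\overline{\mathrm{def}}_0=\min_h\mathbb E_\theta\, d_0(B_\theta,hA_\theta)$.

When $|\Delta|=1$, the number $\delta_i(\varepsilon)$ is $\mathrm{def}_\varepsilon$ of the *row triple* $((D_i,Z),D_{-i},\mathcal M(D))$. We write $\bar\delta_i(\varepsilon)$ for $\overline{\mathrm{def}}_\varepsilon$ of that triple, and $\bar\delta=\max_i\bar\delta_i$. A value of $\bar\delta$ near $1$ means that, for some row, every simulator fails on typical data.

### C. Classification Algorithms

A *classification task* consists of a distribution of pairs $(\theta,Y)$, a set of labels, and an explicit table of costs $\mathrm{cost}(\theta,o)\in[-1,1]$. The *risk* of a classifier $h$ is $\mathbb E\,\mathrm{cost}(\theta,h(Y))$, and the least possible risk is the *Bayes risk*. A classifier is *$\xi$-accurate* if its risk exceeds the Bayes risk by at most $\xi\in(0,1]$. A *learner* takes samples from a task and returns a classifier.

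We use Hoeffding's inequality [27] and the following standard regret bound.

**Fact 1 (Multiplicative weights [23]).** *Let $g_1,\dots,g_T:\mathcal C\to[-\Lambda,\Lambda]$ be arbitrary, and let $p_t(c)\propto\exp\big(\frac{\xi}{\Lambda}\sum_{\tau<t}g_\tau(c)\big)$. If $T\ge\xi^{-2}\ln|\mathcal C|$, then*
$$\max_c\frac1T\sum_t g_t(c)\le\frac1T\sum_t\mathbb E_{c\sim p_t}g_t(c)+2\Lambda\xi.$$

The next proposition follows from approximate counting. Its proof is in Appendix A.

**Proposition 1.** *With an oracle from PH, each of the following takes probabilistic time polynomial in the input size and $1/\xi$:*

1) *sampling a circuit's output conditioned on part of that output, up to exponentially small error;*
2) *evaluating a deterministic $\xi$-accurate classifier for a task sampled by a circuit;*
3) *estimating $\max_u d_\varepsilon(P_u,Q_u)$ to within $\xi$, where circuits sample $P_u$ and $Q_u$ on input $u$.*

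*This remains true if the circuits themselves use items 1 and 2, nested to constant depth.*

Item 3 covers the worst-case DP-spectrum, with $u$ ranging over pairs of neighbors. It also covers the simulator-free form of DDP that [4] estimates.

## IV. Hardness of Estimating DDP

We state the main result and its consequences first, and then build the reduction.

**Theorem 1.** *The input consists of a circuit for a deterministic mechanism, a circuit sampling one distribution of $(D,Z)$, and an integer $\lambda\ge2$ in unary. The following promise problems are PSPACE-complete.*

1) ***One output bit.*** *With $J=2$, distinguish $\delta(0)\le2^{-\lambda}$ from "$\delta(\varepsilon)\ge1/2$ for all $\varepsilon\ge0$."*
2) ***Typical data.*** *Distinguish $\delta(0)=0$ from $\bar\delta(\lambda)\ge1-2^{-\lambda}$.*
3) ***Small universe.*** *With $|\mathcal U|\le\lambda$, correlated rows and no side information, distinguish $\delta(0)=0$ from $\delta(1/\lambda)\ge1/\lambda$.*

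*Problems 1 and 2 remain complete for three correlated rows without side information. They also remain complete for two i.i.d. rows with side information.*

**Corollary 1.** *Suppose $\mathsf{PH}\ne\mathsf{PSPACE}$. Then no probabilistic polynomial-time algorithm solves any of these problems, even if it has the services of Proposition 1 for free, nested to constant depth. The algorithm is required to work with every valid implementation of the services.*

*Proof.* Such an algorithm would place PSPACE in BPP relative to an oracle from PH, and hence in PH. □

**Corollary 2.** *Given a circuit sampling a triple $E$, and $\lambda$ in unary, it is PSPACE-complete to distinguish $\mathrm{def}_0(E)=0$ from $\overline{\mathrm{def}}_0(E)\ge1-2^{-\lambda}$.*

Theorem 1 and Corollary 2 are proved in Section IV-E.

### A. A Potential or a Circulation

We reduce from the truth of a quantified Boolean formula $\Phi$ with a CNF matrix, which is PSPACE-complete [28]. The first step turns $\Phi$ into a system of random moves. If $\Phi$ is true, every move lowers a bounded potential in expectation. If $\Phi$ is false, a noticeable fraction of the moves form a circulation. We write $Pv$ for the mean of $v$ under $P$.

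**Lemma 1.** *From $\Phi$ one can construct, in polynomial time, a set of moves $\mathcal C=\{0,1\}^\ell$, a set of states $\mathcal Y$, a power of two $L\le\mathrm{poly}(|\Phi|)$, and circuits that sample distributions $P_c^{+},P_c^{-}$ on $\mathcal Y$ on input $c\in\mathcal C$. They satisfy the following.*

1) *If $\Phi$ is true, some $v:\mathcal Y\to[0,1]$ has $P_c^+v-P_c^-v\ge1/L$ for all $c$.*
2) *If $\Phi$ is false, some distribution $\mu$ on $\mathcal C$ has $\mu(c)\le L/|\mathcal C|$ for all $c$, and $\sum_c\mu(c)P_c^+=\sum_c\mu(c)P_c^-$.*
3) *Each state lies in the support of $P_c^+$ for at most $L^2$ moves $c$, and likewise for $P_c^-$.*

*Proof.* We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable $x$ by fresh variables $x^1,\dots,x^t$, quantified existentially and innermost. Then add the clauses of the implication cycle $x\to x^1\to\dots\to x^t\to x$.

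Let $n$ be the number of variables. Choose the least $r\ge n(n+1)$ such that $r+1$ is a power of two. Let $q$ be the least power of two with $q\ge12r$. Let $\mathbb F$ be the field with $q$ elements, and put $L=q^4$.

*Polynomials.* Read a negative literal $\neg u_i$ as $1-u_i$, and define
$$f_0(u)=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}(1-l)\Big),\qquad u\in\mathbb F^n.$$
This polynomial has degree at most three in each variable and is easy to evaluate. Write $u[i\leftarrow w]$ for $u$ with coordinate $i$ replaced by $w$. We define $f_1,\dots,f_r$ by steps of the form
$$f_j(u)=G_j\big(u_{i_j},\ f_{j-1}(u[i_j\leftarrow0]),\ f_{j-1}(u[i_j\leftarrow1])\big).\tag{1}$$
Here $G_j(w,a,a')$ is $(1-w)a+wa'$ for a *linearization*, $aa'$ for a universal quantifier, and $a+a'-aa'$ for an existential quantifier.

Process the quantifiers from the inside out, linearizing all $n$ variables before each one. Pad with linearizations to reach $r$ steps. Linearization preserves values on $\{0,1\}^n$ and raises no degree. Quantifier steps are applied only to multilinear polynomials. Hence every $f_j$ has degree at most three in each variable. The last polynomial $f_r$ is the constant $1$ if $\Phi$ is true and the constant $0$ otherwise.

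*States and moves.* A state is $(j,u,a)\in\{0,\dots,r\}\times\mathbb F^n\times\mathbb F$. Call it *correct* if $a=f_j(u)$. A move is $c=(j,u,g)$, where $g$ is a univariate polynomial over $\mathbb F$ of degree at most three. The number of moves is a power of two.

- For $j\ge1$, $P_c^+$ is the point mass at $(j,u,G_j(u_{i_j},g(0),g(1)))$. The distribution $P_c^-$ is the law of $(j-1,u[i_j\leftarrow w],g(w))$ for uniform $w\in\mathbb F$.
- For $j=0$, $P_c^+$ is the point mass at $(0,u,f_0(u))$, and $P_c^-$ is the point mass at $(r,u,0)$.

Call a move with $j\ge1$ *honest* if $g$ is the polynomial $w\mapsto f_{j-1}(u[i_j\leftarrow w])$. Call a move with $j=0$ honest if $g=0$.

*Item 1.* Let $\Phi$ be true, and put
$$v(j,u,a)=\tfrac12\,\mathbf 1[a=f_j(u)]+\frac{j}{4r}.$$
An honest move with $j\ge1$ joins correct states, by (1), so it lowers $v$ by $1/(4r)$. For any other move with $j\ge1$, the polynomial $g$ agrees with the honest one at no more than three points. The expected drop is then at least $\frac1{4r}-\frac3{2q}\ge\frac1{8r}$. A move with $j=0$ goes from value $1/2$ to value $1/4$, since $(r,u,0)$ is incorrect. All these drops are at least $1/L$.

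*Item 2.* Let $\Phi$ be false, and let $\mu$ be uniform on the honest moves. They form a $q^{-4}=1/L$ fraction of $\mathcal C$. The state $(r,u,0)$ is now correct. If $u$ and $w$ are uniform, so is $u[i_j\leftarrow w]$. Hence both mixtures are the uniform distribution on correct states.

*Item 3.* A state in the support of $P_c^+$ or of $P_c^-$ determines the level of $c$ and all but at most one coordinate of its point. This leaves at most $q^5\le L^2$ moves in each case. □

### B. Two Hard Triples

Given a move $c$ and a sign $b$, a *probe* of $(c,b)$ is a pair $(s,y)$, where $s$ is a uniform sign and $y\sim P_c^{sb}$. Lemma 1 gives two facts.

If $\Phi$ is true, put $\partial_c=P_c^+v-P_c^-v\in[1/L,1]$. Then
$$\mathbb E[s\,v(y)\mid c,b]=b\,\partial_c/2.\tag{2}$$
If $\Phi$ is false and $c\sim\mu$, the law of the probe does not depend on $b$.

**Lemma 2.** *Let $N=8L^2\lambda$. Define a triple $E_1$ as follows: $\theta=(c_1,\dots,c_N,b)$ is uniform, $Y$ consists of independent probes of $(c_1,b),\dots,(c_N,b)$, and $O=b$. If $\Phi$ is true, then $\mathrm{def}_0(E_1)\le2^{-\lambda}$. If $\Phi$ is false, then $\mathrm{def}_\varepsilon(E_1)\ge1/2$ for every $\varepsilon$.*

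*Proof.* If $\Phi$ is true, let $h$ output the sign of $\sum_t s_tv(y_t)$. Given $\theta$, the terms $b\,s_tv(y_t)$ are independent and lie in $[-1,1]$. By (2), each has mean at least $1/(2L)$. Hoeffding's inequality bounds the error probability by $e^{-N/(8L^2)}\le2^{-\lambda}$.

If $\Phi$ is false, fix any $h$ and draw $c_1,\dots,c_N$ independently from $\mu$. The law of $h(Y)$ is then the same for both values of $b$. For one of them, $h(Y)=-b$ with probability at least $1/2$. So some $\theta$ has $hA_\theta(-b)\ge1/2$ while $B_\theta(-b)=0$. □

The secrets that defeat a simulator in Lemma 2 may be exponentially rare. The next triple avoids this, and it admits a perfect simulator when $\Phi$ is true. Put
$$\rho=\frac12+\frac1{4L},\qquad\gamma=\frac1{8L^2}.$$

**Lemma 3.** *Define a triple $E_2$ as follows. The secret $\theta=(c,b)$ is uniform. With probability $1/2$, $Y$ is a marked copy of $\theta$, and otherwise it is a probe of $\theta$. Given $(\theta,Y)$, the output $O$ is a sign with mean $\rho b$. If $\Phi$ is true, then $\mathrm{def}_0(E_2)=0$. If $\Phi$ is false, then $\overline{\mathrm{def}}_0(E_2)\ge\gamma$.*

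*Proof.* Let $\Phi$ be true. On a probe $(s,y)$, the simulator outputs a sign with mean $s\,v(y)$. On a copy of $(c,b)$, it outputs a sign with mean $b(2\rho-\partial_c/2)$. This is possible because $2\rho-\partial_c/2\in[1/2,1]$. By (2), its mean given $\theta$ is
$$b\,\partial_c/4+b(\rho-\partial_c/4)=\rho b.$$

Let $\Phi$ be false, fix $h$, and put $e(\theta)=\rho b-\mathbb E[h(Y)\mid\theta]$. Draw $c\sim\mu$ and $b$ uniformly. A probe is then independent of $b$, so $\mathbb E[b\,h(Y)]\le1/2$. Hence $\mathbb E|e|\ge\mathbb E[b\,e]\ge1/(4L)$ under this distribution. Since $\mu\le L/|\mathcal C|$, we get $\mathbb E|e|\ge1/(4L^2)$ for uniform $\theta$. Finally, $d_0(B_\theta,hA_\theta)=|e(\theta)|/2$. □

Both triples are sampled exactly by polynomial-size circuits, because $\rho$ is dyadic. In both, $O$ is a uniform sign.

Let $E^N$ denote $N$ independent copies of $E$, with secrets, observations and outputs concatenated. Repetition amplifies the gap, even though the simulator sees all the copies together.

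**Lemma 4 (Proof in Appendix B).** *If $\overline{\mathrm{def}}_0(E)\ge\eta>0$ and $N\ge6\lambda/\eta^2$, then $\overline{\mathrm{def}}_\lambda(E^N)\ge1-2^{-\lambda}$. If $\mathrm{def}_0(E)=0$, then $\mathrm{def}_0(E^N)=0$.*

### C. From Triples to Databases

DDP requires a simulator for every row. With correlated rows, duplication takes care of all rows but the first.

**Lemma 5 (Correlated rows).** *Let $E=(\theta,Y,O)$ be sampled by a circuit, with $O=F(\theta,Y,R)$ for a circuit $F$ and coins $R$ independent of $(\theta,Y)$. Let*
$$D=(\theta,(Y,R),(Y,R)),\qquad\mathcal M(D)=F(\theta,Y,R),$$
*with no side information. Then $\delta(\varepsilon)=\mathrm{def}_\varepsilon(E)$ and $\bar\delta(\varepsilon)=\overline{\mathrm{def}}_\varepsilon(E)$. The same holds if the last two rows are split into rows of one bit each.*

*Proof.* If any row other than the first is missing, the simulator restores it from its duplicate and runs $\mathcal M$. If the first row is missing, the simulator sees $(Y,R)$. Since $R$ is independent of $(\theta,Y)$, it serves only as extra coins. □

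Independent rows need a different idea. We take the output and the observations from separate copies of the triple. The side information then lists the secrets of these copies without saying which is which.

**Lemma 6 (I.i.d. rows).** *Let $E$ be a triple whose output is a uniform sign. Draw independent copies $(\theta_t,Y_t,O_t)$ for $t=0,1,2$, and an independent uniform sign $a_1$. Put $a_2=a_1O_0$ and*
$$D=\big((a_1,Y_1),(a_2,Y_2)\big),\qquad Z=\text{the multiset }\{\theta_0,\theta_1,\theta_2\},\qquad\mathcal M(D)=a_1a_2.$$
*Then the two rows are i.i.d., $\delta(\varepsilon)=\mathrm{def}_\varepsilon(E)$, and $\bar\delta_1(0)\ge\overline{\mathrm{def}}_0(E)/5$.*

*Proof.* The pair $(a_1,a_2)$ is uniform and independent of $(Y_1,Y_2)$, so the rows are i.i.d. Note that $\mathcal M(D)=O_0$.

*Upper bound on $\delta$.* Let $h$ be optimal for $E$, and apply it to the $Y$-part of the visible row. By symmetry it suffices to treat row 1. Condition on $a_1,Y_1,\theta_1$ and on the multiset $\{\theta_0,\theta_2\}=\{\sigma,\tau\}$. These determine $(D_1,Z)$. Both orders of $\sigma,\tau$ are equally likely. So $O_0$ has law $(B_\sigma+B_\tau)/2$, and $h(Y_2)$ has law $(hA_\sigma+hA_\tau)/2$. Convexity gives $\delta(\varepsilon)\le\mathrm{def}_\varepsilon(E)$.

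*Lower bounds.* A simulator for row 1 sees $(a_2,Y_2)$. The sign $a_2$ is independent of $(Z,Y_2)$. Treating it as a coin gives a simulator $h$ for $E$ whose output $h(Y_2)$ has the same joint law with $Z$. Dropping $D_1$ from the secret cannot increase the worst-case error, by convexity, or the average error, by post-processing.

Given $Z=\{\sigma_0,\sigma_1,\sigma_2\}$, the real and simulated outputs have laws $\frac13\sum_tB_{\sigma_t}$ and $\frac13\sum_thA_{\sigma_t}$. Taking $Z=\{\sigma,\sigma,\sigma\}$ shows that $\delta(\varepsilon)\ge\mathrm{def}_\varepsilon(E)$.

For the average error, let $e_t=B_{\theta_t}-hA_{\theta_t}$. These are i.i.d. vectors, with some mean $\bar e$. Let $\|\cdot\|$ be half the $\ell_1$ norm, and put $S=\mathbb E\|e_0+e_1+e_2\|$. The simulator's average error is at least $S/3$. Jensen's inequality gives $\|3\bar e\|\le S$ and $\mathbb E\|e_0+2\bar e\|\le S$. Therefore
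$$\overline{\mathrm{def}}_0(E)\le\mathbb E\|e_0\|\le5S/3.\qquad\square$$

### D. Reducing the Number of Secrets

So far the secret is a long string. We now rearrange $E_2$ so that every output is compatible with only polynomially many secrets. A short fingerprint can then replace the secret.

**Lemma 7.** *From $\Phi$ one can construct, in polynomial time, a triple $E_3$ that has polynomially many secrets and satisfies the hypothesis of Lemma 5. If $\Phi$ is true, then $\mathrm{def}_0(E_3)=0$. If $\Phi$ is false, then $\overline{\mathrm{def}}_0(E_3)\ge\gamma/12$.*

*Proof.* Let $(\theta,Y,O)=E_2$, and let $p(\theta,y)$ be the law of $(\theta,Y)$. Call $\theta$ *compatible* with $y$ if $p(\theta,y)>0$. By item 3 of Lemma 1, each $y$ has at most $2L^2$ compatible secrets.

We first define an intermediate triple $(\sigma,W,O')$. Draw $(\theta,Y,O)$ and independent uniform signs $\kappa,s'$.

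- By a fair coin, $W$ is either *open*, $W=(\kappa,\theta,\kappa O)$, or *closed*, $W=(Y,s')$. Let $s$ denote the last entry of $W$.
- By another fair coin, $\sigma$ is either the *main* secret $(\theta,s)$ or a *tag*. The tag is $\kappa$ if $W$ is open and $0$ if $W$ is closed.
- The output is $O'=(y',\kappa')$. If $W$ is open, $y'$ is a fresh sample of $A_\theta$, and otherwise $y'=Y$. If $\sigma$ is a nonzero tag, $\kappa'=\sigma$, and otherwise $\kappa'$ is a fresh uniform sign.

From this description, for all $\theta,y$ and all signs $s,\kappa'$,
$$\begin{aligned}\Pr[\sigma=(\theta,s),\,O'=(y,\kappa')]&=p(\theta,y)/8,\\ \Pr[\sigma=\kappa',\,O'=(y,\kappa')]=\Pr[\sigma=0,\,O'=(y,\kappa')]&=p(y)/8.\end{aligned}\tag{3}$$
These probabilities sum to one.

We also need the law of $\sigma$ given $W$. Given $W=(\kappa,\theta,s)$, it is $(\theta,s)$ or $\kappa$, each with probability $1/2$. Given $W=(y,s)$, it is $(\theta,s)$ with $\theta\sim p(\cdot\mid y)$, or $0$, each with probability $1/2$.

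**Claim 1.** *If $\Phi$ is true, $(\sigma,W,O')$ has a perfect simulator.*

*Proof of Claim 1.* Let $h$ be perfect for $E_2$. We couple $W$ with an output as follows. Draw $(\theta,y)\sim p$, then $o=h(y)$, and a uniform sign $\kappa$. The output is $(y,\kappa)$. By a fair coin, set $W=(\kappa,\theta,\kappa o)$ or $W=(y,-\kappa o)$.

This $W$ has the correct law. Indeed, $(\theta,o)$ is distributed as $(\theta,O)$, and $-\kappa o$ is uniform given $y$. Let the simulator sample the output from its conditional law given $W$.

Now apply the law of $\sigma$ given $W$ to this coupling. The probability of $\sigma=(\theta,s)$ together with output $(y,\kappa)$ is
$$\tfrac18\,p(\theta,y)\big(\Pr[\kappa h(y)=s]+\Pr[-\kappa h(y)=s]\big)=p(\theta,y)/8.$$
The tags $\kappa$ and $0$ each occur together with that output with probability $p(y)/8$. This matches (3). □

If $\Phi$ is false, Lemma 3 says that every $h$ has $\max_\psi\mathbb E[\psi(\theta)(O-h(Y))]\ge2\gamma$, where $\psi$ ranges over functions into $[-1,1]$. By the minimax theorem, a single $\psi$ satisfies
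$$\mathbb E[\psi(\theta)O]-\mathbb E|\bar\psi(Y)|\ge2\gamma,\qquad\text{where }\bar\psi(y)=\mathbb E[\psi(\theta)\mid Y=y].\tag{4}$$
Define a score $\Gamma(\sigma,(y,\kappa'))$ as follows. It is $-\kappa's\,\psi(\theta)$ if $\sigma=(\theta,s)$. It is $-2$ if $\sigma$ is the tag $-\kappa'$, and $0$ for the other tags.

**Claim 2.** *If $\Phi$ is false, the real output has expected score $0$, and every simulator has expected score at most $-\gamma/2$.*

*Proof of Claim 2.* The first assertion follows from (3). For the second, condition on $W$ and on the simulator's output $(y,\kappa')$.

Suppose $W$ is open. The expected score is $-O\psi(\theta)/2$ if $\kappa'=\kappa$. Otherwise it is $O\psi(\theta)/2-1$, which is no larger. If $W$ is closed, the expected score is $-\kappa's\,\bar\psi(Y)/2\le|\bar\psi(Y)|/2$. The total is at most $\frac14(\mathbb E|\bar\psi(Y)|-\mathbb E[\psi(\theta)O])$, and (4) applies. □

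To obtain $E_3$, let $\ell'$ be the bit length of $\theta$. Take the smallest field $\mathbb F'$ of characteristic two with $|\mathbb F'|\ge16L^2\ell'/\gamma$. Read the bits of $\theta$ as the coefficients of a polynomial $\theta(\cdot)$. Replace each main secret $(\theta,s)$ by $(w,\theta(w),s)$, where $w\in\mathbb F'$ is uniform and independent of everything else.

There are now at most $2|\mathbb F'|^2+3$ secrets. The output $O'$ is still efficiently computed from the secret, $W$ and fresh coins. The simulator of Claim 1 remains perfect, since we have only post-processed the secret.

For soundness, give a secret $(w,z,s)$ and an output $(y,\kappa')$ the score
$$\Gamma'=\min\{-\kappa's\,\psi(\theta'):\ \theta'\text{ is compatible with }y,\ \theta'(w)=z\},$$
with $\Gamma'=-1$ if this set is empty. Tags are scored as before.

Say that a *collision* occurs if some $\theta'\ne\theta$ compatible with $y$ has $\theta'(w)=\theta(w)$. The point $w$ is independent of $(\theta,y)$, for both real and simulated outputs. So a collision has probability at most $2L^2\ell'/|\mathbb F'|\le\gamma/8$.

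Without a collision, $\Gamma'\le\Gamma$. Equality holds if $\theta$ is compatible with $y$, which is always so for the real output. With a collision the two scores differ by at most $2$, and the secret is main with probability $1/2$. Hence the real expected score is at least $-\gamma/8$, and every simulated one is at most $-3\gamma/8$. Since $\Gamma'\in[-2,1]$, the statistical distance is at least $\gamma/12$. □

### E. Completing the Proof

*Proof of Theorem 1.* An estimate of $\delta(0)$ to within $1/(10\lambda)$ decides each problem. So Theorem 4 below gives membership in PSPACE.

For hardness of Problem 1, apply Lemma 5 or Lemma 6 to $E_1$, and use Lemma 2.

For Problem 2 with correlated rows, apply Lemma 5 to $E_2^N$ with $N=\lceil6\lambda/\gamma^2\rceil$, and use Lemmas 3 and 4.

For Problem 2 with i.i.d. rows, first apply Lemma 6 to $E_2$. The result has $\delta(0)=0$ if $\Phi$ is true, and $\bar\delta_1(0)\ge\gamma/5$ otherwise. Take $N=\lceil150\lambda/\gamma^2\rceil$ independent copies of this instance. Concatenate their first rows, their second rows, their side information and their outputs. The two rows are still i.i.d., and each row triple is the $N$-th power of the original one. Lemma 4 applies.

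For Problem 3, apply the one-bit version of Lemma 5 to $E_3$. Choose a polynomial $\lambda$ that is at least $36/\gamma$ and at least the number of row values. If $\Phi$ is true, then $\delta(0)=0$. Otherwise
$$\delta(1/\lambda)\ge\gamma/12-(e^{1/\lambda}-1)\ge3/\lambda-2/\lambda=1/\lambda.\qquad\square$$

*Proof of Corollary 2.* Hardness follows from Lemmas 3 and 4. For membership, the algorithm of Appendix C treats one triple at a time and applies to any triple sampled by a circuit. □

## V. DDP Estimators

We turn to upper bounds, starting with the smallest case. In Sections V-A and V-B the mechanism is a black box, and the estimator can sample $D$ conditioned on any secret. Rejection sampling provides this access when no secret is too rare. Drawing a sample, running the mechanism and evaluating a classifier each count as one step.

### A. Few Secrets and Few Outputs

Fix a row $i$. A *test* is $c=(\theta,\mathcal S,\pm)$, with $\theta\in\Theta_i$ and $\mathcal S\subseteq\mathcal O$. Its payoff against a simulator is
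$$\ell_{\theta,\mathcal S,+}(h)=B_\theta(\mathcal S)-e^\varepsilon hA_\theta(\mathcal S),\qquad
\ell_{\theta,\mathcal S,-}(h)=hA_\theta(\mathcal S)-e^\varepsilon B_\theta(\mathcal S).$$
Thus $\delta_i(\varepsilon)=\min_h\max_c\ell_c(h)$.

For a distribution $p$ on tests, define a task $\mathcal T(p)$. It draws $\theta$ from the marginal of $p$ and then $Y\sim A_\theta$. Its labels are $\mathcal O$, and
$$\mathrm{cost}(\theta,o)=e^{-\varepsilon}\Pr_p[o\in\mathcal S,\,-\mid\theta]-\Pr_p[o\in\mathcal S,\,+\mid\theta].$$
Expanding the payoffs gives
$$\mathbb E_{c\sim p}\,\ell_c(h)=\text{const}+e^\varepsilon\cdot\big(\text{risk of }h\text{ on }\mathcal T(p)\big),\tag{5}$$
where the constant does not depend on $h$. So the best simulator against $p$ is a Bayes classifier. In [4] the classifier plays the attacker, whereas here it plays the simulator.

> **Input:** A mechanism, conditional samplers, a learner, and parameters $\varepsilon,\xi,\beta$.
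>
> **Output:** An estimate $\hat\delta$ of $\delta(\varepsilon)$.
>
> Set $T=\lceil(J+\ln2K)/\xi^2\rceil$ and $n_0=\lceil2(J+\ln(mK(T+1)/\beta))/\xi^2\rceil$. For each row $i$:
>
> 1) For each $\theta\in\Theta_i$, let $\hat B_\theta$ be the empirical law of $n_0$ samples of $B_\theta$.
> 2) For $t=1,\dots,T$:
>    - Let $p_t(c)\propto\exp\big(\xi e^{-\varepsilon}\sum_{\tau<t}g_\tau(c)\big)$.
>    - Run the learner on $\mathcal T(p_t)$ to obtain $h_t$.
>    - For each $\theta$, let $\hat Q_{t,\theta}$ be the empirical law of $n_0$ fresh samples of $h_tA_\theta$.
>    - Let $g_t(c)$ be $\ell_c(h_t)$ with $\hat B_\theta,\hat Q_{t,\theta}$ in place of $B_\theta,h_tA_\theta$.
> 3) Set $\hat\delta_i=\max_\theta d_\varepsilon\big(\hat B_\theta,\frac1T\sum_t\hat Q_{t,\theta}\big)$.
>
> Return $\hat\delta=\max_i\hat\delta_i$.

Fig. 1: A DDP estimator for correlated rows and side information.

**Theorem 2.** *The algorithm of Fig. 1 calls the learner $mT$ times and otherwise takes $\mathrm{poly}(m,K,J,1/\xi,\ln(1/\beta))$ steps. With probability at least $1-\beta$, both of the following hold.*

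1) *Whatever classifiers the learner returns, $\delta(\varepsilon)\le\hat\delta+e^\varepsilon\xi$.*
2) *If they are all $\xi$-accurate, then $\hat\delta\le\delta(\varepsilon)+4e^\varepsilon\xi$.*

*Proof.* Each $g_t(\theta,\mathcal S,\pm)$ is a sum over $o\in\mathcal S$. So, given $(\theta,\pm)$, the events $o\in\mathcal S$ are independent under $p_t$. The marginal of $\theta$ and the cost table can therefore be computed without listing the sets $\mathcal S$.

Apply Hoeffding's inequality with a union bound over subsets of $\mathcal O$. With probability at least $1-\beta$, every empirical law is within $\xi/2$ of its target. Then $|g_t(c)-\ell_c(h_t)|\le e^\varepsilon\xi$ for all $t$ and $c$.

Note that $\hat\delta_i=\max_c\frac1T\sum_tg_t(c)$. The uniform mixture of $h_1,\dots,h_T$ is thus a simulator with error at most $\hat\delta_i+e^\varepsilon\xi$. This proves item 1.

If $h_t$ is $\xi$-accurate, (5) gives $\mathbb E_{p_t}\ell_c(h_t)\le\delta_i(\varepsilon)+e^\varepsilon\xi$. Hence $\mathbb E_{p_t}g_t(c)\le\delta_i(\varepsilon)+2e^\varepsilon\xi$. Fact 1 with $\Lambda=e^\varepsilon$ proves item 2. □

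By item 1, a poor learner can only make this estimate conservative.

### B. Few Secrets and a Large Output Space

When secrets are few, one more classifier per row compresses the output while keeping almost all of its information about the secret.

**Theorem 3.** *For any finite output space, there is a black-box estimator that uses $\mathrm{poly}(m,\ln(1/\beta))\cdot(2K/\xi)^{O(K)}$ steps and learner calls, with the following guarantee. With probability at least $1-\beta$, if all returned classifiers are $\xi$-accurate, its error is at most $4e^\varepsilon K^{3/2}\sqrt\xi$.*

*Proof.* Fix $i$. Draw $\theta$ uniformly from $\Theta_i$ and $O\sim B_\theta$, and let $\pi(O)$ be the posterior vector of $\theta$. Consider the task with observation $O$ whose labels are the probability vectors with entries in $\lceil K/\xi\rceil^{-1}\mathbb Z$. The cost of a label $z$ is $\|\mathbf e_\theta-z\|_2^2/2$, where $\mathbf e_\theta$ is a unit coordinate vector.

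The risk of a classifier $f$ is a constant plus $\mathbb E\|\pi(O)-f(O)\|_2^2/2$. Every probability vector is within $\xi$ of a label. So a $\xi$-accurate $f$ satisfies
$$\mathbb E\|\pi(O)-f(O)\|_2^2\le\xi^2+2\xi\le3\xi.$$

Let $\delta_i'$ be the row-$i$ spectrum of $f\circ\mathcal M$. Post-processing gives $\delta_i'\le\delta_i$. For the reverse direction, let $R$ be the randomized map that samples $O$ given $f(O)$. Then
$$d_0\big((\theta,O),(\theta,R(f(O)))\big)\le\tfrac12\mathbb E\big\|\pi(O)-\mathbb E[\pi(O)\mid f(O)]\big\|_1\le\tfrac12\sqrt{3K\xi}.$$
The last step uses Cauchy–Schwarz and the fact that conditional expectation minimizes squared error. Since $\theta$ is uniform, every $\theta$ has $d_0(B_\theta,RfB_\theta)\le K^{3/2}\sqrt\xi$. Composing an optimal simulator for $f\circ\mathcal M$ with $R$ now gives
$$\delta_i(\varepsilon)\le\delta_i'(\varepsilon)+e^\varepsilon K^{3/2}\sqrt\xi.$$

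Finally, run the row-$i$ loop of Fig. 1 on $f\circ\mathcal M$, which has $(2K/\xi)^{O(K)}$ outputs. The proof of Theorem 2 bounds the remaining error for each row. □

### C. The General Case

**Theorem 4 (Proof in Appendix C).** *Suppose $\mathcal M$ and the members of $\Delta$ are given by circuits, and $e^\varepsilon$ is rational. Then $\delta(\varepsilon)$ can be computed to within $\alpha$ in space polynomial in the input size, $e^\varepsilon$ and $1/\alpha$.*

This algorithm alternates between a Bayes classifier that separates real from simulated outputs and an update of the simulator. Each classifier is defined in terms of the earlier ones, to polynomial depth. By Corollary 1, constant depth is not enough unless $\mathsf{PH}=\mathsf{PSPACE}$.

## VI. Scope and Open Questions

Theorem 1 concerns general-purpose estimators. Its distributions are artificial, and particular data models may be much easier. For small row universes we prove hardness only at inverse-polynomial $\varepsilon$ and accuracy, and we leave constant accuracy open. The two-sided guarantees of Theorems 2 and 3 assume an accurate learner, as the general framework of [4] does. The samples such a learner needs depend on the data model. We have not implemented the estimators.

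## Appendix A: Proof That Classification Lies in the Polynomial Hierarchy

*Proof of Proposition 1.* We use two results, both of which relativize. The number of satisfying inputs of a circuit can be approximated within a factor $1\pm\eta$ in deterministic time $\mathrm{poly}(\text{size},1/\eta)$, with a $\Sigma_2^p$ oracle [29]. With the same oracle, a uniform satisfying input can be sampled in polynomial time, up to exponentially small error [30]. The second result is item 1.

For item 2, given an observation $y$, approximate $\Pr[\theta,y]$ for each $\theta$ in the cost table, within a factor $1\pm\xi/2$. Output a label of least estimated cost. The excess risk contributed by $y$ is at most $\xi\Pr[y]$.

For item 3, use the identity
$$\max_{\mathcal S}\big(P(\mathcal S)-e^\varepsilon Q(\mathcal S)\big)=\mathbb E_{o\sim P}\max\{0,\,1-e^\varepsilon Q(o)/P(o)\}.$$
A small relative error $\eta$ in the ratio changes the integrand by $O(\eta)$. So sampling and approximate counting estimate $d_\varepsilon(P_u,Q_u)$ for each $u$. With polynomially many samples, one random string works for all $u$ at once, with high probability. Fix that string, and find the largest estimate by binary search with a $\Sigma_3^p$ oracle.

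By relativization, each level of nesting adds a constant number of levels of the hierarchy. □

## Appendix B: Proof of Gap Amplification

*Proof of Lemma 4.* A perfect simulator can be applied to each copy separately, which proves the second assertion.

For the first, the minimax theorem gives a function $\phi(\theta,o)\in[0,1]$ with
$$\mathbb E\,\phi(\theta,O)\ge\eta+a,\qquad\text{where }a=\max_h\mathbb E\,\phi(\theta,h(Y)).$$
Put $\phi^*(y)=\max_o\mathbb E[\phi(\theta,o)\mid Y=y]$, so that $a=\mathbb E\,\phi^*(Y)$. Let $\mathcal S$ be the event $\sum_t\phi(\theta_t,o_t)\ge N(a+\eta/2)$. For the real outputs, Hoeffding's inequality gives $\Pr[\mathcal S]\ge1-e^{-N\eta^2/2}$.

Now let $(o_1,\dots,o_N)$ come from any simulator for $E^N$. Condition on $Y_1,\dots,Y_N$ and on the simulator's coins. The $o_t$ are then fixed, and the $\theta_t$ are independent. The conditional mean of $\phi(\theta_t,o_t)$ is at most $\phi^*(Y_t)$. For $\zeta>0$ we have $e^{\zeta\phi}\le1+(e^\zeta-1)\phi$, so
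$$\mathbb E\,e^{\zeta\sum_t\phi(\theta_t,o_t)}\le\mathbb E\prod_t\big(1+(e^\zeta-1)\phi^*(Y_t)\big)=\big(1+(e^\zeta-1)a\big)^N\le e^{N(\zeta a+\zeta^2/8)}.$$
Markov's inequality with $\zeta=2\eta$ gives $\Pr[\mathcal S]\le e^{-N\eta^2/2}$. Therefore
$$\overline{\mathrm{def}}_\lambda(E^N)\ge1-(1+e^\lambda)e^{-3\lambda}\ge1-2^{-\lambda}.\qquad\square$$

## Appendix C: Proof of the Polynomial-Space Estimator

*Proof of Theorem 4.* Fix a row $i$, and let $h^*$ be an optimal simulator. For $c=(\theta,\pm)$, put $\ell_c(h)=\max_{\mathcal S}\ell_{\theta,\mathcal S,\pm}(h)$. These functions are convex and take values in $[0,1]$. Also $\max_c\ell_c(h^*)=\delta_i(\varepsilon)$.

*Inner loop.* Given a distribution $p$ on pairs $c$, we find an $h$ with
$$\mathbb E_p\,\ell_c(h)\le\delta_i(\varepsilon)+2e^\varepsilon\xi.\tag{6}$$
Let $\nu$ be the law of $Y$ when $c\sim p$ and $Y\sim A_\theta$. For each $y$ in the support of $\nu$, run a separate copy of multiplicative weights over $\mathcal O$ for $T_2=\lceil\xi^{-2}\ln2J\rceil$ rounds. In round $\tau$ these copies define a simulator $h^\tau$. Outside the support of $\nu$, let it output a fixed value.

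For each $c$, let $\mathcal S_c^\tau$ be the set of outputs that contribute positively to its payoff against $h^\tau$. This set attains $\ell_c(h^\tau)$. Define the affine function
$$\Lambda^\tau(h)=\mathbb E_{c=(\theta,\pm)\sim p}\ \ell_{\theta,\mathcal S^\tau_c,\pm}(h)=\text{const}+\mathbb E_{y\sim\nu}\sum_o\Pr[h(y)=o]\,k^\tau(y,o),$$
where
$$k^\tau(y,o)=\Pr[o\in\mathcal S_c^\tau,\,-\mid Y=y]-e^\varepsilon\Pr[o\in\mathcal S_c^\tau,\,+\mid Y=y].$$
Give the copy at $y$ the gains $-k^\tau(y,\cdot)$, which are bounded by $e^\varepsilon$ in absolute value. Averaging Fact 1 over $y\sim\nu$ gives
$$\frac1{T_2}\sum_\tau\mathbb E_p\,\ell_c(h^\tau)=\frac1{T_2}\sum_\tau\Lambda^\tau(h^\tau)\le\frac1{T_2}\sum_\tau\Lambda^\tau(h^*)+2e^\varepsilon\xi\le\delta_i(\varepsilon)+2e^\varepsilon\xi.$$
By convexity, the average of the $h^\tau$ satisfies (6).

*Outer loop.* Run multiplicative weights over the pairs $c$ for $T_1=\lceil\xi^{-2}\ln2K\rceil$ rounds. In round $t$, obtain $h_t$ from the inner loop for $p_t$, and use the gains $\ell_c(h_t)$. Let $\bar h$ be the average of the $h_t$. Convexity, Fact 1 and (6) give
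$$\delta_i(\varepsilon)\le\max_c\ell_c(\bar h)\le\delta_i(\varepsilon)+4e^\varepsilon\xi.$$
We output $\max_c\ell_c(\bar h)$, maximized over the rows.

*Precision.* Store each gain to within $\xi$, keeping it in its range. Replace each multiplicative-weights distribution by a dyadic one within statistical distance $\xi$. This takes polynomially many bits per entry, because $K$ and $J$ are at most exponential in the input size.

Each $A_\theta(y)$ and $B_\theta(o)$ is a ratio of counts. So the sets $\mathcal S_c^\tau$ can be computed exactly for the rounded simulator. Every nonzero $\nu(y)$ is at least $2^{-\mathrm{poly}}$, so polynomial precision also suffices for $k^\tau$. Fact 1 holds for arbitrary gains, and in particular for the stored ones. Rounding therefore adds only $O(e^\varepsilon\xi)$ to the averaged inequalities above. Take $\xi$ to be a small constant multiple of $\alpha e^{-\varepsilon}$.

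*Space.* The computation consists of $O(T_1T_2)$ tables of at most exponential size. Each entry can be computed in polynomial space from the circuits and from entries of earlier tables. We recompute those entries recursively whenever they are needed. The recursion has polynomial depth, so the total space is polynomial. □
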